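# THE VALUE OF HISTORY IN DYNAMIC TREATMENT ALLOCATION WITH CAPACITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A program with $N$ places must decide whom to admit as applicants arrive. Unless treatment durations are exponential, the planner's state includes every participant's admission date, whereas tractable rules use only the number of vacancies. We determine for which duration laws this matters when $N$ is large. We assume Poisson arrivals, a known population, iid durations with finite mean that are independent of covariates, and long-run average welfare with positive slope and curvature at the binding capacity. The welfare loss is of order $N^{1/3}$, and history lowers its leading constant if and only if the duration law has an atom. The fraction saved lies between a universal multiple of $\rho^2$ and $\rho/2$, for an explicit index $\rho$ of the predictability of exits. Over all duration laws, the largest saving is about 24.3%, and only a fixed duration attains it. In that case, under every asymptotically optimal policy, vacancies in successive periods follow the law of consecutive bulk eigenvalue gaps of the Gaussian Unitary Ensemble.

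## 1. Introduction

Suppose that a planner runs a program with a fixed number of places and more applicants than she can serve. Admitting a person with a modest treatment effect may force her to refuse a better candidate tomorrow. Keeping places open protects against this, but an empty place helps nobody. A natural response is to become more selective as vacancies run out. The planner also knows when each participant was admitted, and so has some idea of when places will be released. Should she use this information?

**Example 1.1. (Open-ended support)** A caseworker assists a person until the person finds a job, which takes a continuously distributed time.

**Example 1.2. (A course with dropout)** Training lasts six months, but participants may leave at continuously distributed earlier times.

**Example 1.3. (Periodic reviews)** Participants are discharged at weekly reviews, counted from their own admission dates.

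Adusumilli, Geiecke and Schilter (2019) develop methods for learning treatment rules under capacity and other dynamic constraints. Their institutional state is finite dimensional. As their footnote 6 explains, this excludes exits that depend on admission dates, because the whole history then becomes a state variable. We ask how much welfare that restriction costs, even when treatment effects are known.

The answer depends on the duration law $G$ through
$$\rho(G):=\sum_{s}\frac{G\{s\}^2}{G[s,\infty)}\in[0,1],\tag{1.1}$$
where the sum is over atoms. Under the assumptions of Section 3, we show that history removes an asymptotic fraction between $k\rho^2$ and $1-(1-\rho/2)^{2/3}$ of the loss of the best vacancy-based rule. Here $k>0$ is universal.

In Example 1.1, $\rho=0$ and history is asymptotically worthless, however far $G$ is from exponential. In Example 1.2, $\rho$ is the completion rate, and history has value. In Example 1.3, with durations uniform on 52 weeks, it removes less than 3% of the loss. We also show that a fixed duration is the unique law with the smallest asymptotic loss.

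The underlying model is an Erlang loss system with admission control (Miller, 1969). Under vacancy-based rules, its occupancy law depends on $G$ only through the mean (Brumelle, 1978). The closest work is Balseiro, Ma and Zhang (2023). They use this property to find the order of the loss within that class of rules, up to logarithms, and obtain $N^{1/3}$ in the smooth case. Kim and Randhawa (2018) found a cube-root law earlier for queues with exponential service. Elmachtoub and Shi (2023) compare static rules with fully history-dependent ones through constant-factor guarantees on total reward. Moretta and Ziedins (1998) study admission when durations are sums of exponentials, and Bray (2026) studies lookahead in overloaded loss systems. Our bounds concern all history-dependent policies and all duration laws with finite mean.

Several ingredients come from elsewhere. Cutting a moving-window constraint into non-intersecting paths is a device used by Shepp (1971), and the treatment of such paths as fermions goes back to de Gennes (1968). The link between control costs and conditioning is familiar from relative-entropy control (Todorov, 2009). The squared Airy density is that of Ferrari and Spohn (2005). Random matrix statistics have been obtained for buses by conditioning on non-intersection (Baik *et al*, 2006), and in games with singular interaction costs (Carmona, Cerenzia and Palmer, 2020). Here they follow from welfare maximization under a capacity constraint.

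## 2. An illustrative example: Treatment of fixed length

This section is informal. Let every treatment last one period, and let $A_j(t)$ be cumulative admissions at time $j+t$, minus $jN$. The number of vacancies at time $j+t$ is $A_{j-1}(t)-A_j(t)$. The capacity constraint therefore says that the paths $A_1,A_2,\dots$ do not cross.

A vacancy costs $p$ per period, where $p$ is the marginal treatment effect. Varying the admission rate is also costly, since it replaces better candidates by worse ones. To second order, this cost is a curvature parameter $\kappa$ times the relative entropy of admissions with respect to a Poisson process. Keeping many paths of variance $N$ apart, at mean distance $a$, requires entropy $\pi^2N/(6a^2)$ per path and period. The loss should thus be
$$\min_a\Big\{pa+\frac{\kappa\pi^2N}{6a^2}\Big\}=\tfrac12(3\pi)^{2/3}(\kappa p^2N)^{1/3}.$$

Vacancies fluctuate over times of order $N^{-1/3}$. Over so short a time, a continuous duration law blurs past admissions into fresh noise. An atom, by contrast, replays a fraction of them exactly. This is why atoms decide whether history matters.

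## 3. General setup

The program has $N$ places and starts empty. Applicants arrive as a Poisson process of rate $\lambda N$, with $\lambda>1$. They have iid covariates $x\sim F$ and bounded expected treatment effects $r(x)$. Decisions are immediate. Durations are iid with law $G$ on $(0,\infty)$, independent of arrivals and covariates, and are observed only at exit.

The planner chooses eligibility rules $\pi(x)\in[0,1]$ from a convex class $\mathcal I$ containing $0$. The class may be restricted, e.g. to randomizations over linear eligibility scores. Define
$$R(y):=\max\{\lambda E[r(x)\pi(x)]:\pi\in\mathcal I,\ \lambda E[\pi(x)]\le y\},\qquad y\ge0,$$
where we assume that the maximum is attained. The function $R$ is bounded, concave and non-decreasing. Admissions at rate $Ny$ yield welfare at a rate of at most $NR(y)$.

**Assumption 1.** *(i) $G$ has mean one. (ii) There exist $p,\kappa>0$ such that $R(1+t)=R(1)+pt-\kappa t^2/2+o(t^2)$ as $t\to0$.*

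Part (i) requires a finite mean and fixes the time unit. For unrestricted rules, part (ii) holds if the cutoff solving $\lambda P(r(x)>p)=1$ is positive and $r(x)$ has a positive continuous density there.

A *policy* selects an eligibility rule at each time as a predictable, possibly randomized, function of the history. It admits nobody when the number of vacancies $I_t$ is zero. A *count rule* uses only the current number of vacancies. The welfare $W$ of a policy is the lower limit of its expected reward per unit time. Since $W\le NR(1)$, we define its *normalized loss* as
$$\frac{NR(1)-W}{(\kappa p^2N)^{1/3}}.$$
Let $c_N(G)$ be the infimum over all policies. Let $\underline c(G)$ and $\bar c(G)$ be its lower and upper limits as $N\to\infty$.

## 4. The value of history

Let $-a_1\approx-2.338$ be the first zero of the Airy function, and set
$$c_A:=2^{1/3}a_1\approx2.946,\qquad c_S:=\tfrac12(3\pi)^{2/3}\approx2.231 .$$

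**Proposition 1.** *Suppose that Assumption 1 holds. Then the smallest normalized loss among count rules converges to $c_A$.*

**Theorem 1.** *Suppose that Assumption 1 holds, and let $\rho=\rho(G)$. There is a universal constant $k>0$ such that*
$$c_A(1-\rho/2)^{2/3}\le\underline c(G)\le\bar c(G)\le c_A(1-k\rho^2).$$
*In particular, count rules attain the optimal leading constant if and only if $G$ has no atom.*

No density or moment beyond the mean is required. The policy behind the upper bound is simple. It reserves a few places and uses them to bring admissions forward when many exits are predicted.

### 4.1. The best duration law

**Theorem 2.** *Suppose that Assumption 1 holds. Then $\underline c(G)\ge c_S$, with strict inequality unless $G$ is a point mass. Both statements remain true if each duration is disclosed immediately after admission. If $G$ is a point mass, then $c_N(G)\to c_S$.*

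Hence the largest asymptotic saving from history is $1-c_S/c_A\approx0.243$.

### 4.2. The distribution of vacancies

Let $\ell:=(\kappa N/p)^{1/3}$ and $z_*:=(\pi^2/3)^{1/3}$. Let $\psi(z)\propto\mathrm{Ai}(2^{-1/3}z-a_1)$ have unit norm in $L^2(0,\infty)$.

The *sine process* is the determinantal point process with kernel $K(x,x')=\sin\pi(x-x')/\{\pi(x-x')\}$. It is the bulk limit of the Gaussian Unitary Ensemble. Let $(\Delta_j)$ be its consecutive gaps, seen from a typical point, i.e. under its Palm measure.

**Theorem 3.** *Suppose that Assumption 1 holds. Take any policies with normalized loss $c_N(G)+o(1)$, and let $\tau$ be an independent uniform time in $[0,H]$. Let $H\to\infty$ and then $N\to\infty$.*

*(i) If $G$ has no atom, $I_\tau/\ell$ converges in law to the density $\psi^2$.*

*(ii) If $G$ is a point mass, then for every $q$,*
$$(I_\tau,I_{\tau+1},\dots,I_{\tau+q})/(z_*\ell)\Rightarrow(\Delta_0,\dots,\Delta_q).$$

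The iterated limit means that the upper limit in $H$ of the Prokhorov distance tends to zero with $N$.

## 5. Conclusion

In this model, the finite dimensional state used by existing methods is asymptotically sufficient exactly when durations have no atoms. With atoms, no improvement in the estimation or optimization of count rules closes the gap.

Three questions remain open here. We have not shown that $c_N(G)$ converges when $G$ has an atom but is not a point mass. The exact order of the saving, between $\rho^2$ and $\rho$, is undetermined. Finally, we have not treated estimation error, or durations that depend on covariates.

## Appendix A. Proofs of main results

### A.1. Scaling and preliminaries

Measure time in units of $\ell^2/N$. A duration $s$ then lasts $sL$, where $L:=N/\ell^2\to\infty$. Put $Z_t=I_t/\ell$ and write the admission rate as $y_t=1+u_t/\ell$, so that admissions have intensity $\ell^2+\ell u_t$. Define
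$$b(u)=\frac{\ell^2}{\kappa}\Big\{R(1)+\frac{pu}{\ell}-R\Big(1+\frac u\ell\Big)\Big\},\qquad h(y)=y\log y-y+1,$$
and $\tilde u=u\,\mathbb I\{|u|\le\sqrt\ell\}$. Both $b(\tilde u)$ and $\ell^2h(1+\tilde u/\ell)$ equal $(1+o(1))\tilde u^2/2$, uniformly. By convexity and Assumption 1, for large $N$,
$$\tfrac14\sqrt\ell\,|u-\tilde u|\le b(u)\le C\ell^2h(1+u/\ell)\le Cu^2.\tag{A.1}$$

By Little's law, the averages of $EI_t$ and $N(1-Ey_t)$ over a long horizon differ by $o(1)$. The normalized loss is therefore at least
$$\limsup_{H\to\infty}\frac1H\int_0^HE[Z_t+b(u_t)]\,dt,\tag{A.2}$$
with equality if the reward rate is $NR(y_t)$.

In constructions, the planner may hold a place empty for a simulated duration and count it as occupied. This implements any rate $y\ge0$ with reward rate $NR(y)$.

*Random origin.* Consider policies whose normalized losses tend to $c<\infty$. Choose $H=H_N$ so large that the average in (A.2) is at most $c+o(1)$, $\sqrt H/L\to\infty$, and $\ell\,G(\sqrt H/2L,\infty)\to0$. Along a subsequence, the averages over $[0,H]$ satisfy
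$$\overline{EZ}\to z,\qquad\overline{E\tilde u^2/2}\to e,\qquad\overline{E|u-\tilde u|}\to0,\tag{A.3}$$
with $z+e\le c$.

Let $\tau$ be independent and uniform on $[\sqrt H,H-\sqrt H]$, and set $u=0$ at negative times. For $t\le\sqrt H$, the expectation at $\tau+t$ of any non-negative process vanishing at negative times is at most $1+o(1)$ times its average. Shifting $\tau$ by $O(L)$ changes its law by $o(1)$ in total variation.

*Poisson representation.* On an extension of the probability space, admissions are the points with $\zeta\le1+u_r/\ell$ of a Poisson measure $\mathcal P$ with intensity $\ell^2dr\,d\zeta\,G(ds)$. Here $r$ is the admission time and $s$ the duration. We call the filtration that also reveals $\mathcal P$ the *large filtration*.

We use the following standard facts.

**(F1)** The entropy inequality states that $E_Q\Psi\le\mathrm{KL}(Q\|P)+\log E_Pe^\Psi$.

**(F2)** If a point process has intensity $\vartheta$ relative to a finite measure $\nu$, the relative entropy of its law with respect to Poisson($\nu$) is at most $E\int h(\vartheta)d\nu$. Equality holds in its natural filtration. Conversely, a measure that is Poisson($\nu$) under $P$ has, under $Q$, an intensity satisfying $E_Q\int h(\vartheta)d\nu\le\mathrm{KL}(Q\|P)$. See Léonard (2012).

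**(F3)** For positive definite $\Sigma$, let $\mathcal J_\Sigma(\mu)=\frac12\int\nabla f^\intercal\Sigma\nabla f$ if $\mu$ has density $f^2$ with $0\le f\in H^1$, and $\infty$ otherwise. Put $\mathsf g_\Sigma(V)=\inf_\mu\{\mathcal J_\Sigma(\mu)+\mu V\}$. Then
$$\mathcal J_\Sigma(\mu)=\sup_V\{\mathsf g_\Sigma(V)-\mu V\},$$
where $V$ ranges over bounded smooth functions with bounded derivatives (Donsker and Varadhan, 1975). Every $V$ below is of this kind.

**(F4)** Among unit vectors $f\in H^1(\mathbb R)$ vanishing on $(-\infty,0)$, the minimum of $\int(zf^2+Af'^2)$ is $a_1A^{1/3}$. For $A=2$, the unique non-negative minimizer is $\psi$.

The next lemma says that a drift known in advance does not help to confine a diffusion.

**Lemma 1.** *Let $B$ be a Brownian motion with covariance $\Sigma$. For every deterministic measurable path $m$ and every $T\ge2$,*
$$\log E\exp\Big\{-\int_0^TV(m_t+B_t)dt\Big\}\le-T\mathsf g_\Sigma(V)+C\log T,$$
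*where $C$ does not depend on $m$ or $T$.*

*Proof.* By approximation, take $m$ piecewise constant. The evolution over $[1,T]$ is a product of Feynman–Kac semigroups for translates of $V$. Translation is unitary, so the product has $L^2$ norm at most $e^{-(T-1)\mathsf g_\Sigma(V)}$. Apply it to the indicator of the ball of radius $T^2$, and pair the result with the density of $B_1$. The interval $[0,1]$ contributes a bounded factor, and the event $|B_T|>T^2$ contributes at most $Ce^{CT-T^3/C}$. ∎

### A.2. Proof of Theorem 1: lower bound

Shift time so that $\tau=0$, and fix $T$. Let $\mathcal F_t$ be the planner's filtration, including $\tau$. Along a subsequence, $Z_t\Rightarrow\mu$ for every fixed $t$.

Let $S_i$ denote durations. Compensating $\mathcal P$ and using $E|u|\le C$ gives, uniformly over $|\phi|\le1$,
$$\ell^{-2}\sum_{\text{exits in }(0,t]}\phi(S_i)=t\int\phi\,dG+o_{L^1}(1).\tag{A.4}$$
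The same holds for the sum over *incumbents*, those present at time $0$, because $G(0,T/L]\to0$.

*Step 1: the unpredictable part of exits.* Given $\mathcal F_0$, the incumbents' exit times $\sigma_i$ are independent, with distribution functions $F_i$. Define
$$K_i(t)=\int_{(0,t\wedge\sigma_i]}\frac{dF_i(r)}{1-F_i(r-)},\qquad M_t=\ell^{-1}\sum_i\big(\mathbb I\{\sigma_i\le t\}-K_i(t)\big).$$
Then $M$ is an $\mathcal F$-martingale. Almost surely no two summands jump together, so its jumps are at most $1/\ell$.

Its predictable variation is the compensator of $\ell^{-2}\sum_i\mathbb I\{\sigma_i\le t\}\phi(S_i)$, where $\phi(s)=1-G\{s\}/G[s,\infty)$. This sum differs from its compensator by $O_{L^2}(1/\ell)$. Hence (A.4) gives $\langle M\rangle_t\to(1-\rho)t$ in $L^1$.

*Step 2: the remainder is known at time 0.* Work conditionally on $\mathcal F_0$. We have $EK_i(t)=F_i(t)$. With primes denoting an independent copy,
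$$\mathrm{Var}\,K_i(t)=E[(K_i'(t)-K_i(t))^2;\ \sigma_i<\sigma_i']\le4P(\sigma_i<\sigma_i'\le t).$$
Indeed, given $\sigma_i$, the difference on this event is the compensator of $\mathbb I\{\sigma_i<\sigma_i'\le t\}$. The compensator of an indicator has second moment at most four times its mean.

The last probability is at most $E[\phi_N(S_i);\sigma_i\le t]$, where $\phi_N(s)=G(s,s+T/L]/G[s,\infty)$. Now $\phi_N\le1$ and $\phi_N\to0$, $G$-almost everywhere. By (A.4) and independence, $\ell^{-1}\sum_i(K_i(t)-F_i(t))\to0$ in $L^2$.

The number of people who both enter and leave in $(0,t]$, divided by $\ell$, is $\ell\int_0^tG(0,r/L]\,dr+o_{L^1}(1)$. Write admissions, divided by $\ell$, as $\ell t+\int_0^tu+W_t$. Here $W$ is a martingale with $\langle W\rangle_t\to t$ in $L^1$, and it has no jumps in common with $M$. Altogether,
$$Z_t=m_t+Y_t+o_{L^1}(1),\qquad Y_t=M_t-W_t-\int_0^tu_r\,dr,$$
where the path $m$ is $\mathcal F_0$-measurable.

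*Step 3: verification.* Put $\varsigma=2-\rho$. For fixed $m$, and a Brownian motion $B$ of variance $\varsigma$, let
$$\Phi(t,x)=-\varsigma\log E_B\exp\Big\{-\varsigma^{-1}\int_t^TV(m_r+x+B_{r-t})dr\Big\}.$$
This function and its spatial derivatives are bounded and Lipschitz, uniformly in $m$. It satisfies $\Phi(T,\cdot)=0$ and, for almost every $t$,
$$\Phi_t+\tfrac\varsigma2\Phi_{xx}-\tfrac12\Phi_x^2+V(m_t+x)=0 .$$

Apply Itô's formula to $\Phi(t,Y_t)$. The third-order terms are $O(1/\ell)$. In the second-order term, we may replace $d\langle M-W\rangle_t$ by $\varsigma\,dt$. To see this, freeze the integrand on a grid of mesh $\delta$. Step 1 and Doob's inequality bound the error by $O(\sqrt\delta)+o(1)$, and $\delta$ is arbitrary. Thus
$$E\Phi(0,0)=E\int_0^T\{V(Z_t)+\tilde u_t\Phi_x-\tfrac12\Phi_x^2\}dt+o(1)\le T(\mu V+e)+o(1).$$

Bound the left side by Lemma 1, and let $N\to\infty$ and then $T\to\infty$. This gives $\mu V+e\ge\varsigma\,\mathsf g_\varsigma(V/\varsigma)$. By (F3), $\mu$ has a density $f^2$ with $e\ge\frac12\varsigma^2\int f'^2$. Its mean is at most $z$, so (F4) gives
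$$z+e\ge a_1(\varsigma^2/2)^{1/3}=c_A(1-\rho/2)^{2/3}.\qquad∎$$

### A.3. Proofs of Proposition 1 and Theorem 3(i)

Consider a count rule $y(i)$ operating $N'$ places. The insensitivity theorem (Brumelle, 1978; Zachary, 2007) describes its stationary law. The vacancy probabilities satisfy
$$P(i)Ny(i)=P(i-1)(N'-i+1).$$
Given their number, the participants' ages and durations are iid with law $\mathbb I\{0\le a<s\}\,da\,G(ds)$.

Welfare is therefore the same as with exponential durations. Section A.2, with $\rho=0$, gives the lower bound $c_A$.

For the upper bound, let $v=-2\psi'/\psi$. The equation $-2\psi''+z\psi=c_A\psi$ implies $v'(z)=\psi(z)^{-2}\int_z^\infty\psi^2>0$. Fix $y_1>1$ such that $R$ is strictly increasing near $y_1$, and use
$$y(i)=\min\{\psi^2(i/\ell)/\psi^2((i+1)/\ell),\ y_1\}.\tag{A.5}$$

Let $0\le N-N'=O(\ell)$ and write $z=(i+1)/\ell$. The balance equations give $\ell P(i)\to\psi^2(z)$, and $u=\ell(y(i)-1)\to v(z)$, locally uniformly on $(0,\infty)$. They also give $\ell P(i)\le C\min(z^2,e^{-z})$, because $y(i)\ge e^{1/\ell}$ for large $z$. Finally, $|u|\le C(z+1/z)$.

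Hence $Z^2$ and $u^2$ are uniformly integrable, and
$$E[Z+b(u)]\to\int(z\psi^2+2\psi'^2)=c_A .$$
This proves Proposition 1. If $G$ has no atom, asymptotically optimal policies have $z+e\le c_A$ in Section A.2. Then (F4) forces $f=\psi$ along every subsequence, which proves Theorem 3(i). ∎

### A.4. Proof of Theorem 1: upper bound

Assume $\rho>0$, and fix $\eta,\delta\in(0,1/2)$. Constants in this subsection are universal.

*The policy.* Reserve $\lceil2\eta\ell\rceil$ places. On the others, run a stationary *nominal* system under (A.5), initialized with imaginary participants. Let $Z$ and $u$ refer to this system.

The planner may admit *extra* participants. Later she *matches* an extra, in order of admission, to a nominal admission. At a match nobody is actually admitted, and the nominal participant inherits the extra's duration. She learns this duration before the nominal exit is due. It is not used before the match, so nominal durations remain iid and the nominal system keeps its law.

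She never has more than $\lceil2\eta\ell\rceil$ unmatched extras. A matched extra leaves before its nominal counterpart, so capacity is always respected.

Divide time into windows of length $4\delta$, and consider one starting at $0$. Let $\chi(a)$ be the conditional probability that a participant of age $a$ leaves by time $2\delta$. Let $Q$ be the sum of $\chi(a_i)-E\chi(a_i)$ over nominal participants, and define
$$\mathcal S=\{2\le Z_0\le3,\ Q>0\}.$$
On $\mathcal S$, admit extras during $[0,\delta]$ at intensity $\ell\eta/\delta$. During $(\delta,4\delta]$, match any outstanding extras at that intensity, capped at the nominal admission intensity.

Whatever the initial stock, no extras remain unmatched at the end of a window, with probability $1-o(1)$. The actual control is therefore $u+w$, where $w$ is bounded and
$$w_t-\frac\eta\delta\,\mathbb I_{\mathcal S}\big(\mathbb I_{[0,\delta]}(t)-\mathbb I_{(\delta,2\delta]}(t)\big)\to0$$
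in measure. The actual and nominal long-run admission rates agree. By Section A.3 and uniform integrability, the normalized loss is at most
$$c_A+2\eta-\frac{\eta}{4\delta^2}\int_0^\delta E[\mathbb I_{\mathcal S}(u_{t+\delta}-u_t)]dt+\frac{\eta^2}{4\delta^2}+o(1).\tag{A.6}$$

*The gain from prediction.* Let $B_t$ be the number of incumbent exits by $t$, centered given $Z_0$ and divided by $\ell$. The stationary law gives, for $t\le2\delta$,
$$Z_t-Z_0=B_t-W_t-\int_0^tu_r\,dr+o_{L^2}(1).\tag{A.7}$$
Here the mean exits of incumbents and of new participants cancel the admission trend $\ell t$, up to $O((Z_0+1)/L)$.

The fourth moments of $B_t$ and $W_t$ are at most $C\delta^2+o(1)$. The integral has $L^2$ norm at most $C\delta$. Consequently,
$$E|Z_t-Z_0|^2\le C\delta+o(1),\qquad P(|Z_t-Z_0|>1)\le C\delta^2+o(1).$$
Use Taylor's formula when $|Z_t-Z_0|\le1$, and the Cauchy–Schwarz inequality otherwise. This gives
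$$E\,\mathbb I_{\mathcal S}\,|u_t-v(Z_0)-v'(Z_0)(Z_t-Z_0)|\le C\delta+o(1).\tag{A.8}$$

For one incumbent and $t\le2\delta$, dominated convergence yields
$$L\,E[\chi(a);\text{exit by }t]=L\int G(ds)\int_{(s-t/L)_+}^s\chi(a)\,da\to\rho t .$$
Taking $t=2\delta$ gives $LE\chi^2\to2\delta\rho$. Given $Z_0\in[2,3]$, the pair $(Q/\ell,B_t)$ is thus asymptotically normal, with variances $2\delta\rho$ and $t$ and covariance $\rho t$. It follows that
$$E[\mathbb I\{Q>0\}(B_{t+\delta}-B_t)\mid Z_0]\to\sqrt{\rho\delta/4\pi},\qquad t\le\delta .$$

Since $W$ is a martingale and $v'>0$, (A.7) and (A.8) show that the integrand in (A.6) is at least $k_1\sqrt{\rho\delta}-k_2\delta-o(1)$, with $k_1>0$. The limiting loss is therefore at most
$$c_A+\eta\Big(2+\frac{k_2}4-\frac{k_1}4\sqrt{\rho/\delta}\Big)+\frac{\eta^2}{4\delta^2}.$$
Choose $\delta=k_3\rho$, with $k_3$ so small that the bracket is at most $-1$. Setting $\eta=2\delta^2$ gives $\bar c(G)\le c_A-k_3^2\rho^2$. ∎

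### A.5. An information inequality across periods

Sections A.5–A.7 use only (A.3) and predictability in the large filtration. They therefore allow durations to be disclosed after admission.

Write $\alpha_s=G\{s\}$. Let $G_c$ be the non-atomic part of $G$, and $\alpha_0$ its mass. For a finite set $\Lambda\subset\mathbb R$, define $\Sigma_{\gamma\gamma}=2$ and $\Sigma_{\gamma\gamma'}=-G\{|\gamma-\gamma'|\}$ for $\gamma\ne\gamma'$. Extending $\xi$ by zero outside $\Lambda$,
$$\xi^\intercal\Sigma\xi=\sum_{s>0}\alpha_s\sum_\gamma(\xi_\gamma-\xi_{\gamma+s})^2+2\alpha_0|\xi|^2,\tag{A.9}$$
so $\Sigma$ is positive definite.

**Lemma 2.** *Suppose that (A.3) holds and $(Z_{\tau+\gamma L})_{\gamma\in\Lambda}\Rightarrow\mu_\Lambda$. Then*
$$\mathcal J_\Sigma(\mu_\Lambda)\le e\,n_\Lambda,\qquad n_\Lambda:=|\Lambda|+\sum_{\gamma\in\Lambda}\sum_{s>0}\alpha_s\mathbb I\{\gamma-s\notin\Lambda\}.$$

*Proof.* Fix $T$ and put $J_\gamma(t)=\tau+\gamma L+(0,t]$. Call the intervals $J_\gamma(T)$ windows. A pair $(r,s)$ is *relevant* if $r$ or $r+sL$ lies in a window. It is *charged* if $r$ lies in a window, or if it is relevant and $s$ is an atom. The charged set has $dr\,G(ds)$-measure at most $n_\Lambda T$.

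*Step 1: a comparison process.* Let $\Xi$ consist of the relevant pairs from those points of $\mathcal P$ with
$$\zeta\le a(r,s):=1+\ell^{-1}\tilde u_r\,\mathbb I\{(r,s)\text{ is charged}\}.$$
Define
$$Y_\gamma(t)=\ell^{-1}\sum_{(r,s)\in\Xi}\big(\mathbb I\{r+sL\in J_\gamma(t)\}-\mathbb I\{r\in J_\gamma(t)\}\big).$$
The same sum over actual admissions is the increment of $Z$. The difference between the two sums has a martingale part with variance $O(1/\ell)$. Computing its compensator gives
$$Z_{\tau+\gamma L+t}=Z_{\tau+\gamma L}+Y_\gamma(t)+\int_{J_\gamma(t)}d_r\,dr+o_{L^1}(1),\tag{A.10}$$
where $d_r:=\int\tilde u_{r-sL}\,G_c(ds)$. We used (A.3) and the fact that $\omega:=\sup_xG_c[x,x+1/L]\to0$. The latter makes non-atomic pairs with both ends in windows negligible.

*Step 2: the drift $d$ carries little information.* Let $\delta=\max(\omega,1/L)^{1/4}$, and divide $[0,H]$ into cells of length $\delta$. Let $D_j$ be the integral of $d$ over cell $j$. Form $\Theta$ by adding independent $N(0,\delta^2)$ noise to each $D_j$.

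Partial sums of $\Theta$ approximate the integral in (A.10) with $L^1$ error $O(\sqrt\delta)$. We may thus replace that integral by a path $m_\gamma(t)$ determined by $(\Theta,\tau)$.

Now $D_j=\int k_j\tilde u$, with $0\le k_j\le\omega$ and $\int k_j\le\delta$. The map $\tilde u\mapsto D$ therefore has squared Hilbert–Schmidt norm at most $CH\omega$, while $E\int_0^H\tilde u^2\le CH$. The Gaussian bound on mutual information, the inequality $\frac12\log(1+x^2)\le x$, and the Cauchy–Schwarz inequality for traces give
$$\mathrm{MI}(\Theta;D)\le\tfrac12\log\det(\mathrm{Id}+\delta^{-2}EDD^\intercal)\le\delta^{-1}\mathrm{tr}\big[(EDD^\intercal)^{1/2}\big]\le CH\sqrt\omega/\delta=o(H).$$

*Step 3: conditional entropy.* Conditionally on $\Theta$, let $\vartheta$ be the relative intensity of $\mathcal P$. By (F2) and Step 2,
$$E\int\ell^2h(\vartheta)\,dr\,d\zeta\,G(ds)=o(H).$$
The conditional relative intensity of $\Xi$ is $a\bar\vartheta$, where $\bar\vartheta$ is the average of $\vartheta$ over $\zeta\in[0,a]$. For $a\in[1/2,2]$ and any $\epsilon>0$,
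$$h(a\bar\vartheta)=h(a)+ah(\bar\vartheta)+(\bar\vartheta-1)a\log a\le(1+\epsilon)h(a)+C_\epsilon h(\bar\vartheta).$$
Each pair $(r,s)$ is relevant with probability $O(1/H)$ over $\tau$. By Jensen's inequality, the last term contributes $o(1)$. Hence (F2) gives
$$E\,\mathrm{KL}\big(\text{law of }\Xi\text{ given }\Theta,\tau\ \|\ P_0\big)\le n_\Lambda Te+o(1),\tag{A.11}$$
where $P_0$ is the Poisson law with intensity $\ell^2dr\,G(ds)$ on relevant pairs with $r\ge0$.

*Step 4: conclusion.* Under $P_0$, the mean of $Y$ tends to zero by the choice of $H$. Its covariance tends to $\Sigma\min(t,t')$ by dominated convergence. The Poisson central limit theorem and the variance bound on increments imply convergence to Brownian motion, in law in $L^1[0,T]$. This convergence is uniform over functionals with a common bound and Lipschitz constant.

Take a grid of mesh $1/T$ in $[0,T]^\Lambda$, and let $\Psi$ be the maximum of $-\int_0^TV(x+m_t+Y_t)dt$ over grid points $x$. By Lemma 1,
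$$\log E_0e^\Psi\le-T\mathsf g_\Sigma(V)+C\log T+o(1).$$
The initial vector in (A.10) lies outside $[0,T]^\Lambda$ with probability $O(1/T)$. Thus $E\Psi\ge-T\mu_\Lambda V-C-o(1)$.

Combine these bounds using (F1) and (A.11). Letting $N\to\infty$ and then $T\to\infty$ gives $\mathsf g_\Sigma(V)-\mu_\Lambda V\le e\,n_\Lambda$. The claim follows from (F3). ∎

### A.6. Proof of Theorem 2: lower bound

Let $\Gamma$ be the countable group generated by the atoms. Along a subsequence, $(Z_{\tau+\gamma L})_{\gamma\in\Gamma}$ converges to a stationary non-negative field with mean at most $z$. By Lemma 2, each finite marginal has a density $f_\Lambda^2$ with $f_\Lambda\in H^1$. For each atom $s$, put
$$e_s=\sup_{\Lambda\supset\{0,s\}}\tfrac12\|(\partial_0-\partial_s)f_\Lambda\|^2 .$$

Fisher information decreases under marginalization. Choose finite sets $\Lambda\subset\Gamma$ with $|\Lambda\triangle(\Lambda+\gamma)|/|\Lambda|\to0$ for every $\gamma$, which is possible because $\Gamma$ is abelian. Then $n_\Lambda/|\Lambda|\to1$. Lemma 2, (A.9) and stationarity give
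$$e\ge\sum_{s>0}\alpha_se_s+\alpha_0\|f_{\{0\}}'\|^2.\tag{A.12}$$

Fix an atom $s$. Let $z_0,\dots,z_n$ be the field at $0,s,\dots,ns$, let $S$ be their sum, and put $x_j=z_0+\dots+z_{j-1}$. With $S$ fixed, $\partial/\partial x_j=\partial_{z_{j-1}}-\partial_{z_j}$.

The square root of the conditional density of $x$ given $S$ belongs to $H_0^1$ of the simplex $0<x_1<\dots<x_n<S$. Extend it to a normalized antisymmetric function on $[0,S]^n$. Expand this function in determinants of the modes $\sin(\pi jx/S)$, and let $o_j$ be the total squared weight of the determinants containing mode $j$.

Then $0\le o_j\le1$ and $\sum o_j=n$. Writing $\nu=\sum_{j>n}o_j$,
$$\sum_jj^2o_j\ge\sum_{j\le n}j^2+\sum_{j>n}(j^2-n^2)o_j\ge n^3/3+n\nu^2 .$$
Half the squared norm of the gradient is $\pi^2\sum j^2o_j/(2S^2)$, and its expectation is at most $ne_s$. Therefore
$$E\Big[\frac Sn+\frac{\pi^2n^2}{6S^2}+\frac{\pi^2\nu^2}{2S^2}\Big]\le\Big(1+\frac1n\Big)z+e_s.\tag{A.13}$$

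The function $t+\pi^2/(6t^2)$ has minimum $c_S$, attained only at $z_*$. Thus $z+e_s\ge c_S$. By (A.12) and (F4),
$$z+e\ge(1-\alpha_0)c_S+\alpha_0a_1\ge c_S.\qquad∎\tag{A.14}$$

### A.7. The case of equality

Suppose that $z+e=c_S$. Since $a_1>c_S$, we must have $\alpha_0=0$ and $z+e_s=c_S$ for every atom. Then (A.13) implies that $S/n\to z_*$ and $\nu/n\to0$ in probability.

**Lemma 3.** *Let $f_n$ be antisymmetric unit vectors in $L^2([0,1]^n)$ with $\nu=o(n)$. Let $\phi$ be bounded and Lipschitz. Multiply the gaps between the $n$ points by $n$, and let $\Phi$ be $n^{-1}$ times the sum of $\phi$ over all strings of $q+1$ consecutive gaps. Under the density $f_n^2$,*
$$\Phi\to E\phi(\Delta_0,\dots,\Delta_q)\quad\text{in probability}.$$

*Proof.* Let $P_*$ be the law given by the determinant of the first $n$ modes. It is determinantal, with kernel $2\sum_{j\le n}\sin\pi jx\,\sin\pi jx'$. Around each interior point, the rescaled kernel converges locally uniformly to the sine kernel. The Palm measures therefore converge, and $E_*\Phi$ tends to the stated limit (see also Katz and Sarnak, 1999).

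Adding or removing a point changes $\Phi$ by at most $C/n$. Pemantle and Peres (2014, Theorem 3.5) show that a 1-Lipschitz functional of a determinantal process with $n$ expected points deviates from its mean by $t$ with probability at most $5\exp\{-t^2/(16(t+2n))\}$. Hence, for every $\epsilon>0$,
$$P_*(|\Phi-E_*\Phi|>\epsilon/2)\le5e^{-c_\epsilon n}.$$

For $A\subset\{1,\dots,n\}$, obtain $f_A$ from $f_n$ by projecting the coordinates in $A$ onto modes above $n$, and the others onto the first $n$ modes. These pieces are orthogonal, and $\sum_A|A|\|f_A\|^2=\nu$. For fixed $\delta>0$, the sum of the pieces with $|A|>\delta n$ therefore has norm $o(1)$.

For fixed $x_A$, the function $f_A$ lies in the span of $\binom n{|A|}$ orthonormal determinants. By Laplace expansion, their squares sum to $\binom n{|A|}$ times the $P_*$-density of $x_{A^c}$.

Let $\mathcal B=\{|\Phi-E_*\Phi|>\epsilon\}$. If $\delta$ is small, changing at most $\delta n$ points of a configuration in $\mathcal B$ leaves a deviation above $\epsilon/2$. The Cauchy–Schwarz inequality then gives, for $|A|\le\delta n$,
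$$\|\mathbb I_{\mathcal B}f_A\|^2\le5\tbinom n{|A|}e^{-c_\epsilon n}\|f_A\|^2 .$$
A second application gives
$$\Big\|\mathbb I_{\mathcal B}\sum_{|A|\le\delta n}f_A\Big\|^2\le5e^{-c_\epsilon n}\sum_{j\le\delta n}\tbinom nj^2,$$
which tends to zero for small $\delta$. ∎

Apply Lemma 3 conditionally on $S$. Replacing the scaling $n/S$ by $1/z_*$ changes $\Phi$ by at most $C|S/(nz_*)-1|$. By stationarity, **the field along $s\mathbb Z$, divided by $z_*$, has the law of $(\Delta_j)$.**

We now rule out two atoms $s'<s$, using the test functions behind the rigidity of the sine process (Ghosh, 2015). Since $s'\notin s\mathbb Z$, marginalization gives $\|\partial_0f_\Lambda\|^2\le2e_{s'}$ for every finite $\Lambda\subset s\mathbb Z$ containing $0$. Integrating by parts,
$$(E\,\partial_0\Psi)^2\le8e_{s'}\mathrm{Var}\,\Psi\tag{A.15}$$
for bounded smooth functions $\Psi$, with bounded derivatives, of finitely many coordinates on $s\mathbb Z$.

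Let $(x_j)$ be the points with gaps $\Delta_j$ and $x_0=0$. The nonzero points are determinantal, with projection kernel $K^0(x,x')=K(x,x')-K(x,0)K(0,x')$ (Shirai and Takahashi, 2003).

Choose smooth, compactly supported functions $g_n$ that equal one on $[-n,n]$, are monotone on each half-line, and satisfy
$$\iint\frac{(g_n(x)-g_n(x'))^2}{(x-x')^2}\,dx\,dx'\to0 .$$
Averages of $n$ widely separated dilates of one bump function suffice, because the dilates have equal seminorm and are asymptotically orthogonal.

Take $\Psi=\sum_{j\ne0}g_n(x_j)$. Inequality (A.15) extends to it by truncating the sum, since the number of points in a bounded set has all moments. We have
$$z_*E\,\partial_0\Psi=\int_0^\infty g_n'(x)\{1-K(x,0)^2\}dx\to-1,$$
whereas
$$\mathrm{Var}\,\Psi\le\iint(g_n(x)-g_n(x'))^2\{K(x,x')^2+K(x,0)^2K(0,x')^2\}\,dx\,dx'\to0 .$$
This contradicts (A.15), as $e_{s'}\le c_S$. Hence $\underline c(G)=c_S$ is possible only for a point mass. ∎

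### A.8. Attainment for fixed durations, and proof of Theorem 3(ii)

Let $G$ be the point mass at one, and fix $\epsilon>0$. The principal Dirichlet eigenvalue of minus half the Laplacian on $\{0<\xi_1<\dots<\xi_n<nz_*\}$ is
$$\theta_n=\frac{\pi^2}{2n^2z_*^2}\sum_{j\le n}j^2 .$$
Choose $n$ with $\theta_n/n\le\pi^2/(6z_*^2)+\epsilon$, and put $a=\lfloor z_*\ell\rfloor$.

Group the periods into blocks of $n$. Let $A_j(t)$, $0\le t\le L$, count admissions in period $j$ of a block, and define
$$\xi_j(t)=\ell^{-1}\{(j-\tfrac12)a+(N-a)t/L-A_j(t)\}.$$
Let $\mathcal A$ be the event that $A_j(L)=N-a$ for every $j$, and that $0<\xi_1<\dots<\xi_n<na/\ell$ throughout.

If $\mathcal A$ holds in every block, the admissions are feasible. Indeed, $Z=\xi_j-\xi_{j-1}$ in periods $j\ge2$. In period $1$, $Z=\xi_1+na/\ell-\xi_n^{\mathrm{previous}}$, and the very first period has at most $N-a$ participants.

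We claim that under Poisson admissions at $N$ per period,
$$\log P(\mathcal A)\ge-L(\theta_n+o(1)).\tag{A.16}$$
Changing the rate to $N-a$ alters this logarithm by $O(a^2/N)$. Under that rate, $\xi$ converges to standard Brownian motion on bounded time intervals.

Fix a small closed cube around its limiting starting point, inside the simplex. From any point of the cube, Brownian motion stays in the simplex until a large time $T$, and ends inside the cube, with probability at least $c\,e^{-\theta_nT}$. By Donsker's theorem and compactness, half this bound holds for $\xi$ when $N$ is large. Iterate over $\lfloor L/T\rfloor$ equal intervals, leaving a final interval of small fixed length.

On the final interval, the required terminal counts have probability at least $c'\ell^{-n}$, by Stirling's formula. Given these counts, admission times are uniform. If the interval is short enough, the paths then stay in the simplex with probability at least $1/2$, by the Dvoretzky–Kiefer–Wolfowitz inequality. Letting $T$ grow proves (A.16).

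In each block, let the planner use the intensity of $P(\cdot\mid\mathcal A)$, holding places where needed as in Section A.1. The mean of $Z$ tends to $z_*$. The relative entropy per block is $-\log P(\mathcal A)$, so (F2) gives
$$\overline{E\,\ell^2h(1+u/\ell)}\le\frac{\pi^2}{6z_*^2}+\epsilon+o(1).$$

By (A.1), condition (A.3) holds along subsequences with $z=z_*$. Then (A.14) shows that times with $|u|\le\sqrt\ell$ already contribute at least $\pi^2/(6z_*^2)-o(1)$ to this average. The remaining times contribute at most $\epsilon+o(1)$. By (A.1) and (A.2), the normalized loss is at most $c_S+C\epsilon+o(1)$.

Hence $c_N(G)\to c_S$, which completes the proof of Theorem 2. Every asymptotically optimal sequence of policies now has $z+e=c_S$. Section A.7 identifies all of its subsequential limit laws, and Theorem 3(ii) follows. ∎
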